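\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathrm{p}}
\newcommand{\rf}{\mathrm{r}}
\newcommand{\f}{\mathrm{f}}
\newcommand{\jj}{\mathbf{j}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{\LARGE\bf Exact Sampling and Delay Limits for Local Tracking of Networked Multi-Agent Systems Without Exponential Instability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the sampling periods and delays for which nonlinear agents can be made to track over independent asynchronous networks. Each transmission updates one scalar zero-order hold, and the timing is not known in advance. We assume that the references are known, that their linearizations form a compact family without exponential growth, and that time-stamped measurements and acknowledgments reach a central controller with bounded latency. We prove that local exponential input-to-state tracking is possible if and only if no admissible schedule hides a nonzero bounded solution of the linearization or of its adjoint. As a result, one causal event-triggered controller handles all schedules as soon as each schedule can be handled by a controller that knows it in advance. For linear time-invariant agents, with one input and one output per network and small minimal sampling intervals, the criterion is a rank test. In this test, a network with sampling bound $T_i$ and delay bound $\Delta_i$ actuates the frequency $\omega$ exactly when $(T_i+\Delta_i)\omega<\pi$. For delay-free linear mechanical agents with positive definite stiffness and collocated position sensors, a static decentralized law attains the whole feasible region. The exact limits are computed in two examples.
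\end{abstract}

\section{Introduction}

When the loops of a multi-agent system (MAS) are closed over communication networks, the inputs are updated at irregular instants and after varying delays. A network is specified by its maximally allowable sampling period (MASP) and its maximally allowable delay (MAD), and the designer needs to know how large these can be. The usual answer comes from emulation. A controller is designed without the network, and a Lyapunov argument certifies a range of timing parameters \cite{Walsh,NT,CTN,HTWN}. This approach has been developed for tracking \cite{PWNH} and for distributed event-triggered control \cite{Scheres}. Ren and Dimarogonas \cite{RD} treated coupled nonlinear agents with independent asynchronous networks, scheduling protocols and event-triggered mechanisms (ETMs), and derived a tradeoff between the MASP and the MAD of each network. Such bounds are sufficient conditions for a given controller. They do not say which networks are too slow for every controller. The joint design of controllers and ETMs is left open in \cite{RD}, even for linear agents.

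Limits that depend only on the plant are known in special situations. Pathological periods of uniform sampling were identified in \cite{KHN}, and observability under irregular sampling was studied in \cite{WLYGX} by counting zeros. In these problems the relevant times are known, as they are in controller-driven sampling \cite{HO}. Actuation over an uncertain network is harder, because a value must be chosen before it is known when, and for how long, it will be applied. Robust synthesis gives sufficient conditions in this case \cite{Hetel,SL}, and bounds on the achievable delay margin are available for linear time-invariant (LTI) controllers \cite{MM,QZC,RKL}. Linear plants without exponentially unstable modes tolerate long delays if these are known \cite{ZLD}. Uncertain timing has been handled for certain feedforward systems \cite{KK} and for nilpotent systems \cite{ZFW}. To our knowledge, no necessary and sufficient condition is available for nonlinear tracking under uncertain sampling and delays.

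In this paper, we give such a condition for local tracking of known references along which the linearized open loop does not grow exponentially. This class contains integrator chains, networks of linear oscillators, and unicycles on arbitrary paths of constant speed and bounded curvature. The controller is central and receives time-stamped data with bounded latency. Our first contribution (Theorem~\ref{thm1}) is that there are only two obstructions. A schedule may hide a bounded motion from the sensors, or it may hide a bounded costate from the actuators. Both defeat even a controller that knows the entire schedule and updates all inputs at each sampling time. When neither occurs, tracking is achieved causally, with at most one scalar per transmission. For single-input networks with small minimal sampling intervals, it follows that the MASP and a positive MAD enter the actuator condition only through their sum.

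The proof rests on an ETM that compares the last transmitted value with the range of a predicted signal over the delay window. It transmits only if the value is outside this range, and it then sends the nearest endpoint. Unless the costate is hidden, this pushes the state into a prescribed half-space under every schedule. A normalized Riccati recursion converts these imprecise pushes into exponential convergence. Several ingredients are borrowed. The projection step is Moreau's catching-up scheme \cite{Moreau}, and its use here is suggested by the duality between arbitrage and consistent prices under bid--ask spreads \cite{JK}. The compactness argument follows Sacker and Sell \cite{SS}, and the log-determinant potential is familiar from least-squares estimation \cite{LW}.

Our second contribution concerns LTI agents without exponentially unstable modes. Here tracking is global, and for scalar channels the criterion becomes a Hautus test with a Nyquist frequency for each network (Theorem~\ref{thm2}). For delay-free mechanical agents with positive definite stiffness and collocated sensors, we also show that a static decentralized law under the Try-Once-Discard (TOD) protocol works whenever any controller does (Theorem~\ref{thm3}).

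Section~\ref{sec2} collects preliminaries, and Section~\ref{sec3} states the problem. Hidden solutions are introduced in Section~\ref{sec4}. Section~\ref{sec5} contains the main result, which is applied to linear agents in Section~\ref{sec6} and to two examples in Section~\ref{sec7}. Section~\ref{sec8} concludes. The proofs are in the appendices.

\section{Preliminaries}\label{sec2}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|$ for the supremum norm of a signal, $|x|_P^2:=x^\top Px$, and $\jj$ for the imaginary unit. The distance between two sets is $\dist$. For positive definite matrices we use the standard relations
\begin{align}
&\log\det X'\le\log\det X+\tr\big(X^{-1}(X'-X)\big),\label{concave}\\
&0\preceq P-P(P+R)^{-1}P=(P^{-1}+R^{-1})^{-1}\preceq R.\label{parallel}
\end{align}

\begin{lemma}[{\cite[Part III, No.~206.2]{PS}}]\label{lem1}
Let $\varphi(t)=\sum_\omega\varphi_\omega(t)e^{\jj\omega t}$ be a finite sum with polynomials $\varphi_\omega$ and real frequencies $|\omega|\le\Omega$. If $\varphi\not\equiv0$, then $\varphi$ has at most $\Omega t/\pi+O(1)$ zeros in $[0,t]$.
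\end{lemma}

\section{Problem Formulation}\label{sec3}

\subsection{Agents and References}

The agents, which may be physically coupled, are stacked as
\begin{equation}\label{plant}
\dot x_\p=f(x_\p,u)+w,\qquad y^i_\p=g_i(x_\p)+\nu_i,
\end{equation}
where $i\in\mathcal N:=\{1,\dots,N\}$, $x_\p\in\R^n$ and $u\in\R^m$. The signal $w$ is a disturbance and $\nu$ is measurement noise. A \emph{reference} is a pair $(x_\rf,u_\f)$ satisfying $\dot x_\rf=f(x_\rf,u_\f)$ on $\R$. We fix a set of references that is closed under time shifts. Along a reference, let $A(t)$, $B(t)$ and $C_i(t)$ denote the Jacobians $\partial_xf$, $\partial_uf$ and $\partial_xg_i$. The columns of $B$ are $b_1,\dots,b_m$.

\begin{assumption}\label{as1}
The maps $f$ and $g_i$ are $C^2$, with second derivatives bounded uniformly within distance one of the references. The functions $(A,B,C_1,\dots,C_N)$ of all references are continuous and form a compact set under locally uniform convergence.
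\end{assumption}

Assumption~\ref{as1} holds for LTI agents. For $C^2$ agents, it holds for continuous periodic references and for references generated by an exosystem on a compact invariant set. Together with shift invariance, it implies that $A$, $B$ and $C_i$ are uniformly bounded.

The applied input is $u=u_\f+e_\f+\hat u$. Here $\hat u$ is the held feedback input. As in \cite{RD}, the feedforward error $e_\f$ is regarded as a disturbance; it vanishes if $u_\f$ is stored at the actuators. We put $\eta:=x_\p-x_\rf$ and $d:=(e_\f,w,\nu)$.

\subsection{Transmission over Multiple Networks}

Each scalar input is a \emph{node}. The nodes are partitioned into sets $\mathcal L_1,\dots,\mathcal L_N$, and network $i$ serves the $m_i\ge1$ nodes in $\mathcal L_i$.

\begin{assumption}\label{as2}
There are constants $T_i\ge\varepsilon_i>0$ and $\Delta_i\ge0$ such that the sampling times $(t^i_k)_{k\in\mathbb Z}$ and the arrival times $(r^l_k)_{k\in\mathbb Z}$, $l\in\mathcal L_i$, satisfy
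\begin{gather*}
\varepsilon_i\le t^i_{k+1}-t^i_k\le T_i,\\
t^i_k\le r^l_k\le t^i_k+\Delta_i,\qquad r^l_k\le r^l_{k+1}.
\end{gather*}
Every such collection of times may occur, and is called a \emph{schedule}.
\end{assumption}

Thus $T_i$ is the MASP and $\Delta_i$ is the MAD. Unlike in \cite{RD}, a delay may exceed a sampling interval. The timing constraints agree with those of \cite{RD} when $\Delta_i\le\varepsilon_i$; see also Remark~\ref{rem3}.

At $t^i_k$, the controller may send one real number to one node $l\in\mathcal L_i$ of its choice. This number replaces $\hat u_l$ at $r^l_k$ and is then held. Simultaneous arrivals are processed in the order of sending. On a separate return path, the samples $y^i_\p(t^i_k)$ and the arrival times of sent packets are reported, with time stamps and a latency $D\ge0$. A \emph{causal controller} is any deterministic rule based on the reference, the initial time, the sampling times up to the present, and the reports received.

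\subsection{Tracking Problem}

\begin{definition}\label{def1}
A controller \emph{achieves tracking} if there are $c,\mu,\delta>0$ such that
\begin{equation}\label{iss}
|\eta(t)|+|\hat u(t)|\le ce^{-\mu(t-t_0)}|\eta(t_0)|+c\|d\|,\quad t\ge t_0,
\end{equation}
for all references, schedules and initial times $t_0$, whenever $|\eta(t_0)|+\|d\|\le\delta$. Initially, $\hat u=0$ and no packet is in transit. Tracking is \emph{global} if $\delta=\infty$ is allowed.
\end{definition}

We compare this with a much weaker requirement.

\begin{definition}\label{def2}
\emph{Clairvoyant tracking} is possible if, for each reference and each schedule separately, some controller satisfies \eqref{iss} for all $t_0$. This controller knows the whole schedule, receives the samples without latency, and may send to all nodes of network $i$ at every $t^i_k$. The constants $c,\mu,\delta$ may depend on the reference and the schedule.
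\end{definition}

Our objective is to find all $(\varepsilon_i,T_i,\Delta_i)_{i\in\mathcal N}$ for which a causal controller achieves tracking.

\section{Development of the Dual Model}\label{sec4}

By Assumption~\ref{as1}, the tracking error satisfies
\begin{equation}\label{lin}
\dot\eta=A\eta+B\hat u+d_1,\qquad y^i_\p-g_i(x_\rf)=C_i\eta+d_2^i.
\end{equation}
The terms $d_1$ and $d_2$ consist of terms linear in $d$ and of Taylor remainders that are uniformly $O(|\eta|^2+|\hat u+e_\f|^2)$ near the origin. We associate with \eqref{lin} the equations
\begin{equation}\label{adj}
\dot\xi=A(t)\xi,\qquad \dot p=-A(t)^\top p.
\end{equation}
The transition matrix of the first is $\Phi(t,s)$, and a solution of the second is called a \emph{costate}. Given a costate, $Y_l$ denotes a primitive of $b_l^\top p$. A unit input held at node $l$ on $[r,r']$ changes $p^\top\eta$ by $Y_l(r')-Y_l(r)$, to first order.

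\begin{definition}\label{def3}
Consider a solution of one of the equations \eqref{adj}, along some reference, that is nonzero and bounded on $\R$. A solution $\xi$ is a \emph{hidden state} if, for some schedule, $C_i(t^i_k)\xi(t^i_k)=0$ for all $i$ and $k$. A solution $p$ is a \emph{hidden costate} if, for some schedule, $Y_l(r^l_k)$ is independent of $k$ for every node $l$.
\end{definition}

The arrival times can be eliminated from this definition. Define the compact intervals
\begin{equation}\label{range}
J^l_k:=Y_l\big([t^i_k,t^i_k+\Delta_i]\big),\qquad l\in\mathcal L_i.
\end{equation}
If $Y_l(r^l_k)$ is constant, these intervals have a common point. Conversely, suppose that they intersect pairwise. Then they have a common point $c_l$, and the first times $r^l_k\ge t^i_k$ at which $Y_l=c_l$ satisfy Assumption~\ref{as2}. For given sampling times and an open interval $I$, we therefore set
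\begin{align*}
\chi_I(p)&:=\sup\{\dist(J^l_k,J^l_{k'}): i\in\mathcal N,\,l\in\mathcal L_i,\ t^i_k,t^i_{k'}\in I\},\\
\chi_I(\xi)&:=\sup\{|C_i(t^i_k)\xi(t^i_k)|: i\in\mathcal N,\ t^i_k\in I\},
\end{align*}
with $\sup\varnothing:=0$. A nonzero bounded solution is hidden if and only if $\chi_\R=0$ for some admissible sampling times.

\section{Tracking Performance Analysis}\label{sec5}

\subsection{Growth Assumption}

Let $G(t)\ge1$ be the supremum of $|\Phi(s',s)|$ over all references and all $0\le s'-s\le t$.

\begin{assumption}\label{as3}
$\lim_{t\to\infty}t^{-1}\log G(t)=0$.
\end{assumption}

The open loop may be unstable, for instance with polynomial growth. No splitting into stable and neutral directions, no periodicity and no Lyapunov function is assumed.

\subsection{Event-Triggered Mechanisms}

Let $\bar u_l$ be the last value sent to node $l$. Given a costate $p$ and an end time $t_{\rm e}$, choose the primitives with $Y_l(t_{\rm e})=0$. At $t^i_k$, network $i$ evaluates
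\begin{equation}\label{etm}
\Gamma^i_k:=\max_{l\in\mathcal L_i}\dist(\bar u_l,J^l_k).
\end{equation}
If $\Gamma^i_k=0$, nothing is sent. Otherwise, the first maximizing node $l$ is granted access and is sent
\begin{equation}\label{update}
\bar u_l^+:=\text{the point of $J^l_k$ nearest to $\bar u_l$}.
\end{equation}
The arrival time is unknown, but $Y_l(r^l_k)\in J^l_k$ in any case. Hence $(Y_l(r^l_k)-\bar u^+_l)(\bar u_l^+-\bar u_l)\ge0$, which gives
\begin{equation}\label{key}
2Y_l(r^l_k)(\bar u_l^+-\bar u_l)\ge(\bar u_l^+)^2-\bar u_l^2+(\Gamma^i_k)^2.
\end{equation}
This inequality holds for every delay, and its right-hand side telescopes up to the nonnegative terms $(\Gamma^i_k)^2$.

The complete controller is constructed in Appendix~\ref{appB}. It alternates between a listening phase, in which $\eta$ is estimated, and a steering phase. The steering phase is divided into blocks of fixed length, and one costate is chosen for each block. Within a block, each network runs \eqref{etm}--\eqref{update} using only its own sampling times.

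\subsection{Main Result}

\begin{theorem}\label{thm1}
Let Assumptions~\ref{as1}--\ref{as3} hold, and let $D\ge0$ be arbitrary. The following statements are equivalent.
\begin{itemize}
\item[i)] A causal controller achieves tracking.
\item[ii)] Clairvoyant tracking is possible.
\item[iii)] There is no hidden state and no hidden costate.
\end{itemize}
If they hold, tracking is achieved with the ETMs \eqref{etm}--\eqref{update} and a finite preview of the reference, and it is global for LTI agents. The implications i)$\Rightarrow$ii)$\Rightarrow$iii) do not need Assumption~\ref{as3}.
\end{theorem}

The proof is in Appendix~\ref{appB}. The theorem shows that the feasible region is not enlarged by advance knowledge of the timing, by lifting the restriction to one node per transmission, or by a faster return path. By contrast, the emulation bounds in \cite{NT,HTWN,RD} shrink as the number of nodes grows. Those bounds are global and concern a prescribed controller, whereas Theorem~\ref{thm1} concerns the existence of a controller and gives no explicit values for the constants in \eqref{iss}.

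The criterion simplifies when the minimal sampling intervals are small, in the sense that
\begin{equation}\label{eps}
\varepsilon_i\le T_i/4,\qquad \varepsilon_i\le\Delta_i\ \text{ whenever }\Delta_i>0.
\end{equation}

\begin{corollary}\label{cor1}
Let Assumptions~\ref{as1}--\ref{as3} and \eqref{eps} hold, with $\mathcal L_i=\{i\}$ and $\Delta_i>0$ for all $i$. Suppose that there is no hidden state, for instance because some $C_i$ always has rank $n$. Then tracking is impossible if and only if there is a nonzero bounded costate for which each $Y_i$ attains a fixed value $c_i$ in every closed interval of length $T_i+\Delta_i$.
\end{corollary}

In this setting, the exact tradeoff between the MASP and the MAD is therefore one for one, whatever the nonlinear dynamics.

\begin{remark}
Assumption~\ref{as3} cannot be replaced by any positive bound on the growth rate. Let $\dot\eta=a\eta+\hat u$ with $a>0$ and $\eta$ measured, and let $\varepsilon=T$ and $\Delta=T/2$. Statement iii) holds, and ii) holds by deadbeat control. Let $z_k$ be the value of $a\eta+\hat u$ just before $t_k$. If the $k$-th packet changes the input by $v_k$ and has the delay $\tau_k$, then $z_{k+1}=e^{aT}(z_k+e^{-a\tau_k}v_k)$. Whatever $v_k$ is, some $\tau_k\in\{0,\Delta\}$ gives $|z_{k+1}|\ge e^{aT}\tanh(aT/4)|z_k|$. Hence i) fails for large $T$.\hfill$\square$
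\end{remark}

\begin{remark}
Since $D$ is arbitrary, the controller can be distributed among $N$ stations that share the model, the reference and a time base. The stations forward their reports over any strongly connected graph with bounded delays, compute the same costates, and run their own ETMs. Controllers that exchange no data at all, as in \cite{RD}, are subject to the necessary condition iii). For them, we prove sufficiency only in the setting of Theorem~\ref{thm3}.\hfill$\square$
\end{remark}

\section{Application to Linear Agents}\label{sec6}

\subsection{Rank Conditions}

Let $f(x,u)=Ax+Bu$ and $g_i(x)=C_ix$, and let $B_i$ consist of the columns $b_l$, $l\in\mathcal L_i$. For $\omega\ge0$, let $B(\omega)$ collect the blocks $B_i$ with $(T_i+\Delta_i)\omega<\pi$, and let $C(\omega)$ stack the blocks $C_i$ with $T_i\omega<\pi$.

\begin{theorem}\label{thm2}
Let Assumption~\ref{as2} hold, and let $A$ have no eigenvalue with positive real part. If, for all $\omega\ge0$,
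\begin{equation}\label{rank}
\rank\begin{bmatrix}A-\jj\omega I&B(\omega)\end{bmatrix}
=\rank\begin{bmatrix}A-\jj\omega I\\C(\omega)\end{bmatrix}=n,
\end{equation}
then a causal controller achieves global tracking. If every network has one node and a scalar output, and \eqref{eps} holds, then \eqref{rank} is also necessary, even for clairvoyant tracking.
\end{theorem}

\begin{remark}\label{rem3}
Theorem~\ref{thm2} remains true under the additional restrictions $\Delta_i\le T_i$ and $r^l_k\le t^i_{k+1}$ of \cite{RD}. Indeed, these only remove schedules, and the schedules in the proof of necessity can be chosen to satisfy them.\hfill$\square$
\end{remark}

\subsection{Decentralized Design}

Consider coupled mechanical agents whose tracking error $\eta=(q,\dot q)$ obeys, for $d=0$,
\begin{equation}\label{mech}
\mathsf M\ddot q+\mathsf R\dot q+\mathsf Kq=\mathsf B\hat u,
\end{equation}
with symmetric $\mathsf M,\mathsf K\succ0$ and $\mathsf R\succeq0$. Let $\mathsf b_l$ be the columns of $\mathsf B$. At the sampling times of its network, node $l$ has the collocated measurement $y_l=\mathsf b_l^\top q+\nu_l$. Fix any $\alpha>0$ with $\alpha\mathsf B\mathsf B^\top\prec\mathsf K$. At $t^i_k$, network $i$ sets
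\begin{equation}\label{static}
\hat u_l^+=\alpha y_l\quad\text{for one }l\in\arg\max_{l'\in\mathcal L_i}|\alpha y_{l'}-\hat u_{l'}|.
\end{equation}
This is static positive position feedback under the TOD protocol. It uses no clock, no acknowledgment and no data from other networks. That delayed positive feedback and resetting can damp oscillations is known \cite{ADBB,BBCH}. The next result shows that \eqref{static} attains the exact limit.

\begin{theorem}\label{thm3}
Consider \eqref{mech} under Assumption~\ref{as2}, with $D=0$ and $\Delta_i=0$ for all $i$. If clairvoyant tracking is possible, then \eqref{static} achieves global tracking.
\end{theorem}

\section{Examples}\label{sec7}

In both examples, \eqref{eps} is assumed.

\subsection{Unicycles on Paths of Bounded Curvature}

Each agent has the dynamics $\dot z=u_1(\cos\theta,\sin\theta)$, $\dot\theta=u_2$, and measures its position $z\in\R^2$. One network serves its two inputs. The references are all motions with $u_{\f,1}=v_0>0$ and $|u_{\f,2}|\le\bar\omega$. Assumption~\ref{as1} follows from the Arzel\`a--Ascoli theorem, and $G$ grows linearly. We claim that tracking is possible if and only if
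\begin{equation}\label{uni}
(T_i+\Delta_i)\bar\omega<\pi\qquad\text{for all }i\in\mathcal N.
\end{equation}

The agents are decoupled, so it suffices to consider one of them. A costate is a pair $(a,\psi)$ with constant $a\in\R^2$. If $a=0$, then $\psi$ is a nonzero constant and $Y_2$ is strictly monotone, so the costate is not hidden. Otherwise, rotate and scale so that $a=(1,0)$. Then
\[
\dot\psi=v_0\sin\theta_\rf,\qquad \dot Y_1=\cos\theta_\rf,\qquad \dot Y_2=\psi.
\]

Suppose that this costate is hidden. Since $\psi$ is bounded, $\inf|\sin\theta_\rf|=0$. Passing to a limit of time shifts (see Appendix~\ref{appA}), and replacing $a$ by $-a$ if necessary, we may assume $\theta_\rf(0)=0$. Then $\cos\theta_\rf(t)\ge\cos\bar\omega t$ for $|t|\le\pi/\bar\omega$. Thus $Y_1>Y_1(0)$ on $(0,\pi/\bar\omega)$ and $Y_1<Y_1(0)$ on $(-\pi/\bar\omega,0)$. Every value is missed on one of these two intervals. A hidden costate attains its level in every closed interval of length $T_i+\Delta_i$, so \eqref{uni} must fail.

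The same estimate shows that a reference cannot revisit a point in a time less than $\pi/\bar\omega$. For a solution $\xi=(\xi_z,\xi_\theta)$, the component $\xi_\theta$ is constant and $|\xi_z(t)-\xi_z(s)|=|\xi_\theta||z_\rf(t)-z_\rf(s)|$. Hence \eqref{uni} also excludes hidden states.

Conversely, take the circle $\theta_\rf=\bar\omega t$ and $\psi=-(v_0/\bar\omega)\cos\bar\omega t$. Both $Y_1$ and $Y_2$ can be taken as multiples of $\sin\bar\omega t$. If \eqref{uni} fails, this costate is hidden by Lemma~\ref{lem5} below.

\subsection{Coupled Robot Arms}

Consider the two arms of \cite{RD} with a spring coupling,
\[
\ddot q_i=-a_i\sin q_i-k(q_i-q_{3-i})+c_iu_i,\qquad y^i_\p=q_i,
\]
where $a_1=1.962$, $a_2=2.943$ and $c_i>0$. Let the reference be the hanging equilibrium. By Theorem~\ref{thm1}, local tracking is decided by the linearization, and hence by \eqref{rank}.

For $k=0$, the exact region is $T_1+\Delta_1<\pi/\sqrt{a_1}\approx2.24$ and $T_2+\Delta_2<\pi/\sqrt{a_2}\approx1.83$. For $k=1$, each arm actuates and observes both modes, and the larger frequency is $\omega_{\max}\approx2.137$. The exact region becomes
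\[
\min\{T_1+\Delta_1,\,T_2+\Delta_2\}<\pi/\omega_{\max}\approx1.47,
\]
so one of the networks may be arbitrarily slow. The physical coupling thus changes the shape of the region. The MASPs certified in \cite{RD} are below $0.03$, but they concern a given controller and global tracking of a moving reference, so they answer a different question.

\section{Conclusions}\label{sec8}

For known references without exponential open-loop growth, we characterized the asynchronous networks over which a central controller with time-stamped data can achieve local tracking. The only obstructions are hidden states and hidden costates, and in their absence an ETM based on predicted ranges succeeds. For LTI agents we obtained rank conditions, and for a class of delay-free mechanical agents we obtained an optimal decentralized law. For exponentially unstable references, and for general agents whose controllers exchange no data, our condition is only shown to be necessary. These cases, and the best decay rate inside the feasible region, are natural next questions.

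\appendices

\section{Auxiliary Lemmas}\label{appA}

We use the following compactness property. Take a sequence of references, admissible sampling times, and solutions of \eqref{adj} whose values at time $0$ are bounded. Along a subsequence, the coefficients and the solutions converge locally uniformly, and the reindexed sampling times converge termwise. The limit again belongs to a reference and to admissible sampling times. The functional $\chi_I$ is lower semicontinuous under this convergence, because $I$ is open. It is also positively homogeneous in the solution and monotone in $I$.

Throughout, we put
\[
H:=D+\max_i(m_iT_i+\Delta_i),\qquad \kappa:=1/(8n).
\]
In Lemmas~\ref{lem2}--\ref{lem4}, Assumptions~\ref{as1}--\ref{as3} and statement iii) of Theorem~\ref{thm1} are in force. All constants are independent of the reference and the schedule.

\begin{lemma}\label{lem2}
There is $\tau>2H$ such that, for all $h\ge\tau$, all $s\in\R$ and all solutions of \eqref{adj}, with $I:=(s+H,s+h-H)$,
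\begin{align}
|p(s)|^2&\le\tfrac14|p(s+h)|^2+h\,\chi_I(p)^2,\label{obsp}\\
|\xi(s+h)|^2&\le\tfrac14|\xi(s)|^2+h\,\chi_I(\xi)^2.\label{obsx}
\end{align}
\end{lemma}

\begin{IEEEproof}
Suppose that \eqref{obsp} fails for lengths $h_j\to\infty$ and costates $p_j$. By shift invariance, take $s=0$. Normalize so that the maximum of $|p_j|$ on $[0,h_j]$ is $1$, attained at $s_j$. Then
\[
\chi_{(H,h_j-H)}(p_j)\le h_j^{-1/2},\qquad |p_j(h_j)|\le2|p_j(0)|.
\]
If $\min\{s_j,h_j-s_j\}$ is unbounded, a limit of $p_j(s_j+\cdot)$ is a hidden costate, which is excluded. So this minimum is bounded. Since $A$ is bounded, $|p_j(0)|$ is then bounded away from zero. A limit $p$ of the $p_j$ is nonzero, is bounded on $[0,\infty)$, and has $\chi_{(H,\infty)}(p)=0$.

Put $\bar p(t):=\sup_{s\ge t}|p(s)|$. From $p(0)=\Phi(t,0)^\top p(t)$ we get $\bar p(t)\ge|p(0)|/G(t)$, so $\bar p$ does not decay exponentially. Hence, for each integer $j\ge1$, there is $s'_j\ge H$ with $\bar p(s'_j)\le2\bar p(s'_j+j)$. Choose $s''_j\ge s'_j+j$ with $|p(s''_j)|\ge\bar p(s'_j+j)/2$. The costate $p(s''_j+\cdot)/|p(s''_j)|$ has norm $1$ at time $0$. On $(-j,\infty)$, it is bounded by $4$ and its $\chi$ vanishes. A limit of these costates is a hidden costate, a contradiction.

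The same argument, applied to $t\mapsto\xi(-t)$, proves \eqref{obsx}. The required lower bound is $|\xi(-t)|\ge|\xi(0)|/G(t)$.
\end{IEEEproof}

A \emph{block} is a time interval of a length $\Theta$, fixed in the next lemma. By shift invariance we write it as $[0,\Theta]$, and we put
\begin{equation}\label{effect}
F:=\Phi(\Theta,0),\qquad v:=\int_0^\Theta\Phi(\Theta,t)B(t)\hat u(t)\,dt.
\end{equation}
The networks are \emph{at rest} if $\hat u=0$ and no packet is in transit.

\begin{lemma}\label{lem3}
There are $\Theta\ge\tau$ and $K\ge1$ with the following property. Let the networks be at rest at time $0$, and let $\lambda\in\R^n$ satisfy $|F^\top\lambda|^2>\kappa|\lambda|^2$. Then there is a causal transmission rule such that, for every schedule, the networks are at rest at time $\Theta$, all arrivals have been reported by then, and
\begin{equation}\label{cone}
\lambda^\top v\le-|\lambda|^2/K,\qquad |v|+\sup_{[0,\Theta]}|\hat u|\le K|\lambda|.
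\end{equation}
\end{lemma}

\begin{IEEEproof}
\textbf{Step 1: Choice of the End Time.} Let $K_1:=4\tau(1+\tau/\min_i\varepsilon_i)$. Since $A$ and $B$ are bounded, there is $K_2>0$ such that
\begin{equation}\label{K2}
\tfrac12\sum_l\max_{[t_{\rm e}-H,t_{\rm e}]}Y_l^2\le K_2|p(t_{\rm e})|^2
\end{equation}
for every costate and every $t_{\rm e}$, where $Y_l(t_{\rm e})=0$. Put $K_3:=1+8K_1K_2$. Choose an integer $M$ with $(1+1/K_3)^{M-1}\ge K_3/\kappa$, and set $\Theta:=M\tau$.

Let $p(t):=\Phi(\Theta,t)^\top\lambda$, $a_j:=|p(j\tau)|^2$ and $\Sigma_j:=a_0+\dots+a_{j-1}$. By hypothesis, $a_0>\kappa a_M$. There is an index $j\in\{1,\dots,M\}$ with $\Sigma_j\ge K_3a_j$. Otherwise, $\Sigma_{j+1}>(1+1/K_3)\Sigma_j$ for all these $j$, and we would obtain $a_M>\Sigma_M/K_3\ge a_0/\kappa$. Let $j_*$ be the first such index, and put $t_{\rm e}:=j_*\tau$ and $\Sigma:=\Sigma_{j_*}$.

\textbf{Step 2: The Rule and Its Effect.} At the sampling times in $(0,t_{\rm e}-H)$, apply \eqref{etm}--\eqref{update}. At its next $m_i$ sampling times, network $i$ sends zero to each of its nodes, and afterwards it is silent. These closing packets arrive in $[t_{\rm e}-H,t_{\rm e}-D]$, so the networks are at rest and all arrivals are reported by $t_{\rm e}\le\Theta$. Every value sent to node $l$ lies in $Y_l([0,t_{\rm e}])$. This gives the second bound in \eqref{cone} for a suitable $K$.

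The packets of a node arrive in order, so $\hat u_l$ is a sum of steps of heights $\bar u_l^+-\bar u_l$ starting at the arrival times. It vanishes after $t_{\rm e}$. As $Y_l(t_{\rm e})=0$,
\[
\lambda^\top v=\sum_l\int_0^{t_{\rm e}}\hat u_l\dot Y_l\,dt=-\sum_{\text{packets}}Y_l(r^l_k)(\bar u_l^+-\bar u_l).
\]
Let $U_l$ be the value of $\bar u_l$ before the closing packet. Let $Q$ be the sum of $(\Gamma^i_k)^2$ over all sampling times in $(0,t_{\rm e}-H)$. By \eqref{key}, the packets sent by the ETMs contribute at most $-\frac12\sum_lU_l^2-\frac12Q$ to $\lambda^\top v$. The closing packet of node $l$, arriving at a time $r$, contributes $U_lY_l(r)\le\frac12U_l^2+\frac12Y_l(r)^2$. With \eqref{K2}, we obtain
\begin{equation}\label{gain}
\lambda^\top v\le K_2a_{j_*}-\tfrac12Q.
\end{equation}

\textbf{Step 3: Lower Bound on $Q$.} For $0\le j<j_*$, let $I_j:=(j\tau+H,(j+1)\tau-H)$, and let $Q_j$ be the part of $Q$ that comes from $I_j$. Just before $t^i_k$, every $\bar u_l$ with $l\in\mathcal L_i$ is within $\Gamma^i_k$ of $J^l_k$, and it then moves by at most $\Gamma^i_k$. Hence, for $k<k'$ with both sampling times in $I_j$,
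\[
\dist(J^l_k,J^l_{k'})\le2(\Gamma^i_k+\dots+\Gamma^i_{k'}).
\]
Network $i$ has at most $1+\tau/\varepsilon_i$ sampling times in $I_j$. The Cauchy--Schwarz inequality and \eqref{obsp} with $h=\tau$ therefore give $a_j\le\frac14a_{j+1}+K_1Q_j$. Summing over $j<j_*$ and using $a_{j_*}\le\Sigma$ yields $\Sigma\le\frac12\Sigma+K_1Q$. Inserting this and $a_{j_*}\le\Sigma/K_3$ into \eqref{gain}, we find
\[
\lambda^\top v\le\frac{\Sigma}{8K_1}-\frac{\Sigma}{4K_1}\le-\frac{a_0}{8K_1}\le-\frac{\kappa|\lambda|^2}{8K_1}.
\]
This is the first bound in \eqref{cone}, after enlarging $K$.
\end{IEEEproof}

Put $\bar s:=G(\Theta)^2$ and $\beta:=1/(2K^4\bar s)\le\frac12$. Let $F_0,\dots,F_{L-1}$ be the transition matrices of $L$ consecutive blocks, and let $S_j:=F_jF_j^\top-\kappa I$. Starting from $P_L:=I$, define backwards
\begin{equation}\label{ric}
\tilde P_{j+1}:=P_{j+1}-\beta\frac{P_{j+1}S_jP_{j+1}}{\tr P_{j+1}},\quad P_j:=F_j^\top\tilde P_{j+1}F_j.
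\end{equation}

\begin{lemma}\label{lem4}
All $P_j$ are positive definite, and there is $L_0$ such that $\tr P_0\le e^{-\beta\kappa L}$ whenever $L\ge L_0$.
\end{lemma}

\begin{IEEEproof}
We have $-\kappa I\preceq S_j\preceq\bar sI$, and $P^2\preceq(\tr P)P$ for $P\succ0$. By backward induction, the $P_j$ are positive definite and
\begin{equation}\label{sandwich}
\tfrac12P_{j+1}\preceq\tilde P_{j+1}\preceq e^{\beta\kappa}P_{j+1}.
\end{equation}
Put $\vartheta:=e^{-\beta\kappa L}$ and $G_L:=G(L\Theta)$, and suppose that $\tr P_0>\vartheta$. By \eqref{sandwich}, $\tr P_0\le\vartheta^{-1}G_L^2\tr P_j$, so $\tr P_j\ge\vartheta^2/G_L^2$ for all $j$. Define
\[
\rho:=\frac{\kappa\vartheta^2}{n\bar sG_L^4},\qquad R_L:=\rho I,\qquad R_j:=F_j^\top R_{j+1}F_j.
\]
Then $\bar s\tr R_j\le\bar sn\rho G_L^2\le\kappa\tr P_j$.

Consider $\Lambda_j:=\log\det(R_j+P_j)-\log\det R_j\ge0$. Write $P$, $\tilde P$ and $R$ for the matrices of index $j+1$. Since $F_j$ is invertible, $\Lambda_j=\log\det(R+\tilde P)-\log\det R$. Using \eqref{concave}, \eqref{parallel} and \eqref{sandwich} in turn,
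\begin{align*}
\Lambda_{j+1}-\Lambda_j&\ge\frac{\beta}{\tr P}\tr\big(S_jP(P+R)^{-1}P\big)\\
&\ge\frac{\beta}{\tr P}\big(\tr(F_j^\top PF_j)-\kappa\tr P-\bar s\tr R\big)\\
&\ge\beta\Big(e^{-\beta\kappa}\frac{\tr P_j}{\tr P_{j+1}}-2\kappa\Big).
\end{align*}
The product of the $L$ trace ratios is $\tr P_0/n>\vartheta/n$. Summing over $j$ and applying the inequality of arithmetic and geometric means,
\[
\Lambda_L\ge\beta L\big(e^{-2\beta\kappa}n^{-1/L}-2\kappa\big)\ge\beta L\big(e^{-1/8}n^{-1/L}-\tfrac14\big).
\]
This exceeds $\beta L/2$ for large $L$. On the other hand, Assumption~\ref{as3} gives
\[
\Lambda_L=n\log(1+1/\rho)=2n\beta\kappa L+o(L)=\beta L/4+o(L).
\]
The two estimates are incompatible beyond some $L_0$, which does not depend on the reference.
\end{IEEEproof}

The last lemma concerns one network, whose index is omitted.

\begin{lemma}\label{lem5}
Let \eqref{eps} hold, and let the closed set $Z\subset\R$ meet every closed interval of length $T+\Delta$. If $\Delta>0$, or if $Z$ is an arithmetic progression, then there are admissible sampling times such that every $[t_k,t_k+\Delta]$ meets $Z$.
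\end{lemma}

\begin{IEEEproof}
If $Z$ is a progression with spacing at most $T$, take a subprogression with spacing in $(T/2,T]$. This settles the case $\Delta=0$.

Let $\Delta>0$. The closed set $Z':=Z-[0,\Delta]$ has components of length at least $\Delta$ and gaps of length at most $T$. Place sampling times at both ends of every gap longer than $T/2$. In a stretch between two successive such gaps, every closed interval of length $T/2$ meets $Z'$. Starting from the left end of the stretch, advance within $Z'$ by steps of length in $[T/4,3T/4]$ as long as the right end is more than $T$ away. Then step to the right end; this step has length in $[\min\{\Delta,T/4\},T]$. On an unbounded stretch, continue indefinitely in each unbounded direction. All sampling times lie in $Z'$, as required.
\end{IEEEproof}

\section{Proofs of Main Results}\label{appB}

\subsection{Proof of Theorem~\ref{thm1}}

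A clairvoyant controller can simulate a causal one, so i) implies ii). Step 1 proves that ii) implies iii), and Steps 2--4 prove that iii) implies i).

\textbf{Step 1: Necessity.} Let $p$ be a hidden costate. Fix its reference and schedule, and choose the primitives with $Y_l(r^l_k)=0$. Each $Y_l$ is bounded, since its derivative is bounded and it vanishes in every closed interval of length $T_i+\Delta_i$. Run the clairvoyant controller with $t_0=0$, $d=0$ and $\eta(0)=sp(0)$, where $s>0$ is small. The function
\[
\Psi:=p^\top\eta-\textstyle\sum_l\hat u_lY_l
\]
is continuous, because $\hat u_l$ jumps only at zeros of $Y_l$. It satisfies $\dot\Psi=p^\top d_1$. By \eqref{iss}, $\Psi(t)\to0$ and $|d_1(t)|=O(s^2e^{-2\mu t})$. Hence $s|p(0)|^2=\Psi(0)=O(s^2)$, which is impossible as $s\to0$.

Let $\xi$ be a hidden state, and fix its reference and schedule. For $\eta(t_0)=0$ and $d=0$, \eqref{iss} forces $\eta\equiv0$ and $\hat u\equiv0$. For small $s$, the pair $\eta=s\xi$, $\hat u=0$ solves \eqref{lin} and produces the same samples, provided that $w$ and $\nu$ cancel the Taylor remainders. This requires only $\|d\|=O(s^2)$, and the pair is then a closed-loop solution. Dividing \eqref{iss} by $s$ and letting $s\to0$ gives $|\xi(t)|\le ce^{-\mu(t-t_0)}\|\xi\|$. Letting $t_0\to-\infty$ gives $\xi=0$, a contradiction.

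\textbf{Step 2: Listening Phase.} Assume iii). Divide the time after $t_0$ into cycles of $2L$ blocks, with $L\ge L_0$ fixed in Step 4. Consider one cycle, and shift it to $[0,2L\Theta]$. Let $\bar d$ be the supremum of $|d_1|+|d_2|$ over the cycle. The constants in $O(\bar d)$ below may depend on $L$, but not on the reference or the schedule.

Nothing is sent in the first $L$ blocks. For block $j$, consider the sampling times in $(j\Theta+H,(j+1)\Theta-H)$. Stack the corresponding values of $y^i_\p-g_i(x_\rf)$ in a vector $\mathbf y_j$, and the matrices $C_i(t^i_k)\Phi(t^i_k,j\Theta)$ in a matrix $\mathcal O_j$. Both are known at the end of the block. The number of samples is bounded, so $\mathbf y_j=\mathcal O_j\eta(j\Theta)+O(\bar d)$. By \eqref{obsx}, the transition matrix $F_j$ of the block satisfies
\[
F_j^\top F_j\preceq W_j:=\tfrac14I+\Theta\mathcal O_j^\top\mathcal O_j.
\]
Thus $|F_jW_j^{-1/2}|\le1$. The gain $N_j:=\Theta F_jW_j^{-1}\mathcal O_j^\top$ therefore satisfies $|N_j|\le\sqrt\Theta$ and $|F_j-N_j\mathcal O_j|=\frac14|F_jW_j^{-1}|\le\frac12$. The observer
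\[
\hat\eta_0:=0,\qquad\hat\eta_{j+1}:=F_j\hat\eta_j+N_j(\mathbf y_j-\mathcal O_j\hat\eta_j)
\]
then yields
\begin{equation}\label{est}
|\eta(L\Theta)-\hat\eta_L|\le2^{-L}|\eta(0)|+O(\bar d).
\end{equation}

\textbf{Step 3: Steering Phase.} Renumber the remaining blocks as $0,\dots,L-1$, and compute \eqref{ric} for them. The controller propagates the nominal state
\[
\zeta_0:=\hat\eta_L,\qquad\zeta_{j+1}:=F_j\zeta_j+v_j,
\]
where $v_j$ is the vector \eqref{effect} of block $j$. By Lemma~\ref{lem3}, $v_j$ is known at the end of the block.

At the start of block $j$, put $P:=P_{j+1}$, $z:=F_j\zeta_j$ and $\lambda:=Pz$. If $\lambda^\top S_j\lambda>0$, apply Lemma~\ref{lem3} to $\gamma\lambda$, where $\gamma:=1/(K^3\tr P)$. Then
\begin{align*}
|z+v_j|_P^2&\le|z|_P^2-2\gamma|\lambda|^2/K+\gamma^2K^2|\lambda|^2\tr P\\
&=|z|_P^2-\frac{|\lambda|^2}{K^4\tr P}\le|z|^2_P-\beta\frac{\lambda^\top S_j\lambda}{\tr P}.
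\end{align*}
If $\lambda^\top S_j\lambda\le0$, send nothing; the same final bound holds with $v_j=0$. By \eqref{ric}, this bound reads $|\zeta_{j+1}|^2_{P_{j+1}}\le|\zeta_j|^2_{P_j}$. Lemma~\ref{lem4} now gives
\begin{equation}\label{steer}
|\zeta_L|\le e^{-\beta\kappa L/2}|\zeta_0|.
\end{equation}
Moreover, \eqref{cone} gives $|v_j|+\sup|\hat u|\le K\gamma|\lambda|\le|z|$ in each block.

\textbf{Step 4: Convergence.} In the steering phase, $\eta$ and the nominal state receive the same input. Their difference therefore grows by a factor of at most $G_L$, up to $O(\bar d)$. Also, $|\hat\eta_L|\le(G_L+1)|\eta(0)|+O(\bar d)$ by \eqref{est}. By Assumption~\ref{as3}, we can fix $L$ such that
\[
2^{-L}G_L+(G_L+1)e^{-\beta\kappa L/2}\le\tfrac14.
\]
Let $X$ be the supremum of $|\eta|+|\hat u|$ over the cycle. From \eqref{est} and \eqref{steer}, there is $c_1\ge1$ with
\begin{equation}\label{cycle}
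|\eta(2L\Theta)|\le\tfrac14|\eta(0)|+c_1\bar d,\qquad X\le c_1(|\eta(0)|+\bar d).
\end{equation}
The networks are at rest at the end of the cycle, so \eqref{cycle} holds for every cycle. For LTI agents, $\bar d=O(\|d\|)$, and iterating \eqref{cycle} proves \eqref{iss} globally.

In the nonlinear case, multiply the Taylor remainders in \eqref{lin} by a smooth cutoff in $(\eta,\hat u+e_\f)$ that equals one near the origin. If its support is small enough, the modified system satisfies $\bar d\le c_2\|d\|+X/(8c_1^2)$ globally, for some $c_2>0$. Together with \eqref{cycle}, this gives $\bar d\le2c_2\|d\|+|\eta(0)|/(4c_1)$, and hence
\[
|\eta(2L\Theta)|\le\tfrac12|\eta(0)|+2c_1c_2\|d\|.
\]
Iterating proves \eqref{iss} for the modified system. For small $\delta$, its solutions remain in the set where the cutoff equals one, so they are the solutions of \eqref{plant}.\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor1}}

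Every closed interval of length $T_i+\Delta_i$ contains a window $[t^i_k,t^i_k+\Delta_i]$. Hence a hidden costate has the stated property. Conversely, if a nonzero bounded costate has this property, apply Lemma~\ref{lem5} to $Z=Y_i^{-1}(c_i)$ for each network. This gives $\chi_\R(p)=0$, so the costate is hidden. The claim now follows from Theorem~\ref{thm1}.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm2}}

Assumptions~\ref{as1} and \ref{as3} hold, so it suffices to compare \eqref{rank} with statement iii) of Theorem~\ref{thm1}.

Assume \eqref{rank}. A nonzero costate that is bounded on $\R$ is a finite sum $\sum_\omega p_\omega e^{\jj\omega t}$ with $p_\omega^*A=\jj\omega p_\omega^*$. Let $\Omega\ge0$ be its largest frequency. By \eqref{rank}, $p_\Omega^*b_l\ne0$ for a node $l$ of some network $i$ with $(T_i+\Delta_i)\Omega<\pi$. For every constant $c_l$, the function $Y_l-c_l$ is then nonzero and of the form in Lemma~\ref{lem1}. If $p$ were hidden, one such function would have at least $t/(T_i+\Delta_i)-O(1)$ zeros in $[0,t]$, which contradicts that lemma. The same argument, applied to a component of $C_i\xi$ with $T_i\Omega<\pi$, excludes hidden states.

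Conversely, suppose that the first rank is deficient at $\omega$, with left null vector $p_\omega^*$. Take $p_\omega$ real if $\omega=0$. The costate $p=\mathrm{Re}(p_\omega e^{\jj\omega t})$ is nonzero and bounded. For the networks included in $B(\omega)$, $Y_l$ is constant. For each other network, $\omega>0$, and $Y_l$ can be taken as a sinusoid that vanishes on a progression $Z$ of spacing $h=\pi/\omega\le T_i+\Delta_i$. By Lemma~\ref{lem5}, $p$ is hidden.

If the second rank is deficient, form $\xi$ from a right null vector in the same way. The outputs included in $C(\omega)$ vanish identically. Each other output vanishes on a progression of spacing at most $T_i$. Sampling on a subprogression with spacing in $(T_i/2,T_i]$, with zero delays, shows that $\xi$ is hidden.

Finally, we verify Remark~\ref{rem3} for the costate. If $h\le T_i$, sample on a subprogression of $Z$ with zero delays. If $T_i<h\le T_i+\Delta_i$ and $\Delta_i\le T_i$, sample at the times $z-\min\{\Delta_i,h/2\}$ and $z$, for $z\in Z$, and let both packets arrive at $z$. By \eqref{eps}, this schedule is admissible, and it satisfies $r^l_k\le t^i_{k+1}$.\hfill$\blacksquare$

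\subsection{Proof of Theorem~\ref{thm3}}

By Theorem~\ref{thm1}, there is no hidden costate. Put $e_l:=\hat u_l-\alpha\mathsf b_l^\top q$ and
\[
V^2:=\dot q^\top\mathsf M\dot q+q^\top(\mathsf K-\alpha\mathsf B\mathsf B^\top)q+\alpha^{-1}\textstyle\sum_le_l^2,
\]
so that $V$ is a norm of $(\eta,\hat u)$. Between updates and for $d=0$, direct differentiation gives $\frac{d}{dt}V^2=-2\dot q^\top\mathsf R\dot q$. An update of node $l$ changes $V^2$ by $\alpha\nu_l^2-e_l^2/\alpha$. Since $\varepsilon_i>0$, there is $c_3>0$ such that, for all disturbances,
\begin{equation}\label{drift}
V(t)\le V(s)+c_3(1+t-s)\|d\|,\qquad t\ge s.
\end{equation}

We claim that there is an integer $j\ge2$ such that $V(s+j)\le(1-1/j)V(s)$ along every solution with $\|d\|\le j^{-2}V(s)$. Together with \eqref{drift}, the claim gives $V(s+j)\le(1-1/j)V(s)+O(\|d\|)$ in all cases, and thus \eqref{iss} with $\delta=\infty$.

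Suppose that the claim fails for every $j$, and normalize the counterexamples to $s=0$ and $V(0)=1$. By \eqref{drift}, $V=1+O(1/j)$ throughout $[0,j]$. At each update, the error $e_l$ of the selected node is therefore $O(j^{-1/2})$. By \eqref{static}, so are the errors of all nodes of that network and the jump of $\hat u$.

Shift time by $j/2$ and pass to a limit. We obtain admissible sampling times and a solution of \eqref{mech} on $\R$ with constant $\hat u$ and $V\equiv1$, such that $e_l(t^i_k)=0$ for all $i$, $k$ and $l\in\mathcal L_i$. In particular, $\mathsf R\dot q=0$. The bounded function $z:=q-\mathsf K^{-1}\mathsf B\hat u$ then solves $\mathsf M\ddot z+\mathsf Kz=0$ with $\mathsf R\dot z=0$. It follows that $p:=(\mathsf Kz,\mathsf M\dot z)$ is a bounded costate with $Y_l=\mathsf b_l^\top z$. Each $Y_l$ is constant along the sampling times of its network.

Since there is no hidden costate, $z=0$. Thus $q$ is constant, all $e_l$ vanish, and $\mathsf Kq=\mathsf B\hat u=\alpha\mathsf B\mathsf B^\top q$. This forces $q=0$ and $\hat u=0$, contradicting $V\equiv1$.\hfill$\blacksquare$

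\end{document}
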